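# Sharp moment thresholds in nonlinear adaptive tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many noise moments are needed in the adaptive tracking of a scalar nonlinear autoregression with one unknown parameter and a nonlinearity of exact degree $1<b<4$. The noise is i.i.d., with a positive smooth density and a finite moment of order $a>2$. The thresholds are worst-case over this class, and the lower bounds hold for almost every parameter. Logarithmic regret can be guaranteed if and only if $a\ge 2b$. Below a second explicit threshold, every control law having logarithmic regret for all finite Gaussian mixtures is unstable for some admissible noise. Above it, least squares is stable. In particular, least squares is stable for all degrees below 4 if and only if $a\geq 64/13$. We also find the optimal regret exponent over all control laws. By contrast, under least squares control, the kernel estimator of the noise density and its goodness-of-fit test remain valid for every $a>2$, even when the loop is unstable.**

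## I. INTRODUCTION

Guo [4] discovered that 4 is the critical degree of polynomial growth in least squares adaptive control with light-tailed noise. Xie and Guo [13] showed that no other feedback does better for Gaussian noise, and richer models have been studied since [10], [12]. Much less is known when the noise has only finitely many moments, although this is the usual setting of the linear theory [5]. Consider the scalar model given, for all $n\ge0$, by

$$X_{n+1}=\theta\varphi_n+U_n+\varepsilon_{n+1},\qquad \varphi_n=\varphi(X_n,\dots,X_{n-p+1}),\tag{1}$$

where $\varphi$ is known, $\theta\in\mathbb R$ is unknown, and $(\varepsilon_n)$ is centered and i.i.d. with density $f$. The initial values and the bounded reference trajectory $(x_n^*)$ are deterministic.

A *control law* is a sequence of measurable rules $U_n=u_n(\omega,X_1,\dots,X_n)$ that do not depend on $\theta$, where $\omega$ is a random element independent of the noise. Any such law gives

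$$X_{n+1}-x^*_{n+1}=\pi_n+\varepsilon_{n+1},\qquad \pi_n=\theta\varphi_n+U_n-x_{n+1}^*.$$

Its regret, regret exponent and average cost are

$$R_n=\sum_{i=0}^n\pi_i^2,\qquad \rho=\limsup_{n\to\infty}\frac{\log(1+R_n)}{\log n},\qquad C_n=\frac1n\sum_{i=1}^n(X_i-x_i^*)^2 .$$

If $\rho<1$, then $C_n\to\mathbb E[\varepsilon_1^2]$, and the tracking is *stable and optimal*. If $\rho>1$, then $\limsup C_n=\infty$, and it is *unstable*.

The least squares (LS) estimator is defined by

$$\widehat\theta_{n+1}=\widehat\theta_n+S_n^{-1}\varphi_n(X_{n+1}-U_n-\widehat\theta_n\varphi_n),\qquad S_n=S+\sum_{i=0}^n\varphi_i^2,$$

with $\widehat\theta_0$ and $S=S_{-1}>0$ fixed. The LS control is

$$U_n=x^*_{n+1}-\widehat\theta_n\varphi_n.\tag{2}$$

Bercu and Portier [2], [3] estimate $f$ from the tracking errors by a recursive kernel density estimator (RKDE). In Remark 2 of [2], they extend their results to model (1) for degrees below 4, under a moment assumption which is left unspecified. The extension rests on the estimate

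$$R_n=O(\log n)\quad\text{a.s.},\tag{3}$$

for which sufficient conditions are given in [1].

Our purpose is to find how far this moment assumption can be lowered. The answers for (3), for stability and for density estimation turn out to be different. To our knowledge, the sharp thresholds and exponents below are new.

Several of our tools are borrowed. The recursion (7) is the one behind Guo's critical degree [4]. The use of a Gaussian prior comes from [7], [13], and occasional probing from [9]. Rare large noise values, with laws that vary in time, appear in the regret lower bounds of H. Li [11].

## II. ON THE NOISE

For $a>2$, let $\mathcal D_a$ be the set of centered densities that are positive, differentiable with bounded derivative, and have a finite moment of order $a$. These are the noise assumptions of [2].

A *finite mixture* is the density of $J+Z$, where $J$ is symmetric with finitely many values and $Z$ is an independent $\mathcal N(0,1)$ variable. It belongs to every $\mathcal D_a$.

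Our examples allow $J$ to take infinitely many values. Choose $N_1\ge5$ and $N_k\ge N_{k-1}^k$ for $k\geq2$. Set $L_k=(N_k/k^2)^{1/a}$, an increasing sequence, and

$$\mathbb P(J=0)=c,\qquad \mathbb P(J=L_k)=\mathbb P(J=-L_k)=\frac{c}{2N_k},\tag{4}$$

where $c\in[1/2,1]$ is the normalizing constant. Since $\sum L_k^a/N_k<\infty$, the density of $J+Z$ belongs to $\mathcal D_a$. We call it *lacunary*, and we denote it by $f_a$ when $N_k=5^{k!}$.

Write $\varepsilon_n=J_n+Z_n$ and let $\nu_k$ be the first $n\ge1$ with $|J_n|\ge L_k$. It is geometric, with parameter between $1/(2N_k)$ and $2/N_k$. Hence

$$\mathbb P(\nu_k<N_k/k^2)\le 2k^{-2},\qquad \mathbb P(\nu_k>k^2N_k)\le 2k^{-2}.\tag{5}$$

Moreover, $Z_n=O(\log n)$ a.s. and $kL_{k-1}=N_k^{o(1)}$. By the Borel–Cantelli lemma, we have a.s., along $n=\nu_k$,

$$k=n^{o(1)},\qquad \max_{i<n}|\varepsilon_i|\le n^{o(1)},\qquad |\varepsilon_n|\ge n^{1/a-o(1)}.\tag{6}$$

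## III. MAIN RESULTS

We fix $1<b<4$ and $a>2$, and we use two assumptions on the Borel function $\varphi$.

**Growth [*A1*].** *The function $\varphi$ is not zero almost everywhere, and $|\varphi(x)|\le C(1+\|x\|)^b$ on $\mathbb R^p$.*

**Exact degree [*A2*].** *For some $c,C>0$, $|\varphi(x)|\ge c|x_1|^b$ whenever $|x_1|\ge C$.*

For $s\ge1$, consider the sequence

$$s_0=s,\qquad s_1=\frac{2b}{a},\qquad s_{j+1}=b(s_j-s_{j-1}).\tag{7}$$

Let $\Lambda_a(s)=0$ if $s\ge 2b/a$, and otherwise

$$\Lambda_a(s)=\max\{s_j-s_{j-1}:\ j\ge1,\ s_0<s_1<\dots<s_j\}.$$

This set is finite because $b<4$ (Appendix A). The sequence describes a burst: if $S_{n-1}$ is of order $n^s$ when a noise value of order $n^{1/a}$ arrives, then $S_n,S_{n+1},\dots$ climb through the orders $n^{s_1},n^{s_2},\dots$

Our first result gives the exact worst-case exponent of least squares.

*Theorem 1:* Assume [*A1*] and use the LS control (2). For every $f\in\mathcal D_a$ and every $\theta$,

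$$\rho\le\Lambda_a(1)\quad\text{a.s.},$$

and (3) holds if $a\ge2b$. If [*A2*] also holds and $f=f_a$, then $\rho=\Lambda_a(1)$ a.s. for Lebesgue almost every $\theta$.

A controller may prepare for a burst by collecting information in advance. For $r>0$, the *probing control* is

$$U_n=x^*_{n+1}+v_{n+1}-\widehat\theta_n\varphi_n.\tag{8}$$

Here $v_n=n^{r/2}\xi_n$ if $n$ is a power of 2, and $v_n=0$ otherwise. The $\xi_n$ are i.i.d., uniform on $[0,1]$ and independent of the noise. For $r=0$ we take $v_n=0$, which gives (2).

The second result shows that any improvement on Theorem 1 must be paid for when the noise is light-tailed.

*Theorem 2:* Assume [*A1*] and [*A2*], and let $r\ge0$. Suppose that a control law satisfies $\rho\le r$ a.s., for every finite mixture and almost every $\theta$. Then there is $f\in\mathcal D_a$ such that, under the same law and for almost every $\theta$,

$$\rho\ge\Lambda_a(\max(1,br))\quad\text{a.s.}\tag{9}$$

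Conversely, the control (8), which depends on neither $a$ nor $f$, satisfies $\rho\le r$ a.s. for finite mixtures. For every $f\in\mathcal D_a$ and every $\theta$, it satisfies

$$\rho\le\max\big(r,\ \Lambda_a(\max(1,br))\big)\quad\text{a.s.}\tag{10}$$

The equation $\Lambda_a(1)=1$ can be solved explicitly. Its solution is

$$a_c(b)=\begin{cases} b & \text{if } 1<b\le3,\\[1mm] \dfrac{2b(b-1)}{b+1} & \text{if } 3\le b\le 2+\sqrt3,\\[3mm] \dfrac{2b^2(b-2)}{b^2-b+1} & \text{if } 2+\sqrt3\le b<4.\end{cases}$$

*Corollary 1:* Assume [*A1*].

1. If $a>a_c(b)$, the LS control is a.s. stable and optimal for every $f\in\mathcal D_a$ and every $\theta$.
2. If $a<a_c(b)$ and [*A2*] holds, every control law satisfying the hypothesis of Theorem 2 with $r=1/b$ is a.s. unstable, for some $f\in\mathcal D_a$ and almost every $\theta$. This covers every law satisfying (3) for all finite mixtures. For the LS control, one can take $f=f_a$.

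Consequently, the LS control is stable for all $b<4$, all $\varphi$ satisfying [*A1*] and all $f\in\mathcal D_a$ if and only if $a\ge 64/13$.

The third result also applies to controllers that know the noise density. Set

$$\rho^*=\min\left(\Big(\frac{2b}{a}-1\Big)^+,\ \frac{2b}{a(b+1)}\right).$$

*Theorem 3:* Assume [*A1*] and [*A2*]. If $f=f_a$, every control law satisfies $\rho\ge\rho^*$ a.s. for almost every $\theta$. Conversely, the following law satisfies $\rho\le\rho^*$ a.s. for all $f\in\mathcal D_a$ and all $\theta$: the LS control if $a\ge 2b^2/(b+1)$, and the control (8) with $r=\rho^*$ otherwise.

*Remark 1:* Under [*A1*] and [*A2*], estimate (3) can therefore be guaranteed on $\mathcal D_a$ if and only if $a\ge2b$, whatever the control. Since $\rho^*<1$, stability itself can always be obtained by probing.

*Remark 2:* The gaps in the tail of $f_a$ are essential. Assume [*A1*] and [*A2*], and let $f\in\mathcal D_a$ satisfy $\mathbb P(|\varepsilon_1|>x)=x^{-\gamma+o(1)}$ for some $\gamma>2$, as for a Student law. Then the LS control has $\rho=0$ a.s. (Appendix B). In that case the earlier large noise values act as probes.

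## IV. APPLICATION TO KERNEL DENSITY ESTIMATION

Let $K$ be a bounded density with compact support, $\tau^2=\int K^2$, and $h_n=n^{-\alpha}$. For distinct points $x_1,\dots,x_q$ and a given density $f_0$, the RKDE and the test statistic of [2] are

$$\widehat f_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i}K\Big(\frac{X_i-x_i^*-x}{h_i}\Big),\qquad T_n=\frac{1+\alpha}{\tau^2}\sum_{j=1}^q\frac{(\widehat f_n(x_j)-f_0(x_j))^2}{\widehat f_n(x_j)}.$$

When $a<2b$, the route through (3) is closed. Nevertheless, the bursts are too rare to affect these statistics.

*Theorem 4:* Assume [*A1*], let $f\in\mathcal D_a$ for some $a>2$, and use the control (2) or (8). If $0<\alpha<1$, then $\widehat f_n(x)\to f(x)$ a.s. for each $x$. If $1/3<\alpha<1$, the variables $\sqrt{nh_n}(\widehat f_n(x_j)-f(x_j))$ converge jointly in law to independent $\mathcal N(0,\tau^2f(x_j)/(1+\alpha))$ variables. If moreover $f=f_0$, then

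$$nh_nT_n\xrightarrow{\mathcal L}\chi^2(q).$$

*Remark 3:* Take $2<a<a_c(b)$ and $f=f_0=f_a$, with [*A2*] and the LS control. For almost every $\theta$, the test has its nominal asymptotic level although the loop is a.s. unstable.

## V. EXAMPLES

Table I lists the thresholds for $\varphi(x)=|x_1|^b$.

TABLE I. CRITICAL MOMENT ORDERS.

| Property on $\mathcal D_a$ | Threshold | $b=2$ | $b=3$ | $b=7/2$ | $b\uparrow4$ |
|---|---|---|---|---|---|
| LS is stable | $a_c(b)$ | $2$ | $3$ | $35/9$ | $64/13$ |
| LS has the optimal exponent | $2b^2/(b+1)$ | $8/3$ | $9/2$ | $49/9$ | $32/5$ |
| Logarithmic regret | $2b$ | $4$ | $6$ | $7$ | $8$ |

The case $b=2$ is the NARX model simulated in [2]. With the noise density $f_3$, no control law has an exponent below $1/3$ on a set of parameters of positive measure.

For $b=3$ and $a=5/2$, sequence (7) with $s=1$ begins $1,\ 12/5,\ 21/5,\ 27/5,\ 18/5$. The worst-case exponent of least squares is thus $9/5$, while probing attains the optimal exponent $3/5$.

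## VI. CONCLUSION

For model (1), we have obtained the worst-case moment thresholds for logarithmic regret and for the stability of least squares. We have also shown that the second threshold binds every control law with logarithmic regret for all finite mixtures, while the RKDE needs neither. Stability at $a=a_c(b)$ and the case of several unknown parameters remain open.

## APPENDIX A. THE FUNCTION $\Lambda_a$

Let $y_1<\dots<y_m$ be positive, let $0\le y_0\le y_1$, and suppose that $y_{j+1}\le b'(y_j-y_{j-1})$ for $1\le j<m$, where $b'<4$. The ratios $\lambda_j=y_{j+1}/y_j$ satisfy

$$1<\lambda_1\le b',\qquad 1<\lambda_j\le b'\Big(1-\frac1{\lambda_{j-1}}\Big)\le\frac{b'}4\lambda_{j-1}\quad(j\geq2).\tag{11}$$

Hence $m$ is bounded in terms of $b'$ alone. In particular, $\Lambda_a(s)$ is well defined. In this appendix, $a$ may be any positive number.

*Lemma 1:* Suppose that $1\le s\le y_0\le y_1\le\dots\le y_m$, that $y_1\le\max(s,2b/a)$, and that $y_{j+1}\le b(y_j-y_{j-1})$ for $1\le j<m$. Then $y_m-y_{m-1}\le\Lambda_a(s)$. Moreover, $a\Lambda_a(s)$ is nonincreasing in $a$.

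*Proof:* We may assume that $y_m>y_{m-1}$. The earlier increments are positive too, since $y_j-y_{j-1}\ge y_{j+1}/b$. Thus $s<y_1\le s_1$ and $1<y_1/y_0\le s_1/s_0$. As $\lambda\mapsto b(1-1/\lambda)$ is increasing, induction gives

$$1<y_j/y_{j-1}\le s_j/s_{j-1},\qquad 1\le j\le m.$$

Consequently $s_0<\dots<s_m$ and $y_m\le(y_1/s_1)s_m$. Therefore

$$y_m-y_{m-1}=y_m\Big(1-\frac{y_{m-1}}{y_m}\Big)\le\frac{y_1}{s_1}(s_m-s_{m-1})\le\frac{y_1}{s_1}\Lambda_a(s).$$

For the last assertion, take for $(y_j)$ the sequence (7) associated with $a'>a$, so that $y_1/s_1=a/a'$. ∎

*Proof of Corollary 1, given Theorems 1 and 2:* Take $s=1$ and put $d_j=s_j-s_{j-1}$. Then

$$d_1=2b/a-1,\qquad d_2=(b-1)d_1-1,\qquad d_{j+1}=b(d_j-d_{j-1})\quad(j\ge2).$$

For $a=a_c(b)$, in the three ranges of $b$, the sequence $(d_j)$ begins respectively with

$$(1,\ b-2),\qquad \Big(\frac2{b-1},\ 1,\ \frac{b(b-3)}{b-1}\Big),\qquad \Big(\frac{b+1}{b(b-2)},\ \frac{2b-1}{b(b-2)},\ 1,\ \frac{b^2-4b+1}{b-2}\Big).$$

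In each list, no entry exceeds 1 and all entries before the last are positive. The last entry is at most its predecessor, so the next increment is nonpositive. Hence $\Lambda_{a_c(b)}(1)=1$.

By Lemma 1, $\Lambda_a(1)<1$ for $a>a_c(b)$ and $\Lambda_a(1)>1$ for $a<a_c(b)$. Both parts now follow from Theorems 1 and 2. Finally, $a_c$ is continuous and strictly increasing, with limit $64/13$ at 4. ∎

## APPENDIX B. UPPER BOUNDS

We assume [*A1*], take $f\in\mathcal D_a$, and use the control (8) with $r\ge0$. All statements hold a.s., and constants may depend on the sample path. Let $\mathcal F_n=\sigma(\omega,\varepsilon_1,\dots,\varepsilon_n)$ and

$$\zeta_n=(\theta-\widehat\theta_n)\varphi_n,\qquad \sigma_n=\log(S_n/S),\qquad \Delta_n=\sigma_n-\sigma_{n-1},$$

with $\zeta_n=0$ for $n<0$. Thus $\pi_n=\zeta_n+v_{n+1}$. Put

$$W_n=2+\max_{1-p\le i\le n}|X_i-\zeta_{i-1}|.$$

For $i\geq1$ we have $X_i-\zeta_{i-1}=x_i^*+v_i+\varepsilon_i$. Hence $W_n\to\infty$ and $W_n=o(n^{1/a})+O(n^{r/2})$.

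The quantity $V_n=S_{n-1}(\widehat\theta_n-\theta)^2$ satisfies the classical identity

$$V_{n+1}=V_n-\zeta_n^2e^{-\Delta_n}-2\zeta_ne^{-\Delta_n}\varepsilon_{n+1}+(1-e^{-\Delta_n})\varepsilon_{n+1}^2.$$

By Lemma 2 of [8], any adapted sequence $(w_i)$ satisfies $\sum_{i\le n} w_i\varepsilon_{i+1}=o(\sum_{i\le n} w_i^2)+O(1)$. If $0\le w_i\le1$, it also satisfies $\sum_{i\le n} w_i\varepsilon_{i+1}^2=O(1+\sum_{i\le n} w_i)$, because $a>2$. Summing the identity, we obtain

$$\sum_{i=0}^n\zeta_i^2e^{-\Delta_i}\le C(1+\sigma_n).\tag{12}$$

Call $t$ a *burst time* if $\Delta_t\ge1$.

*Lemma 2:* There are constants $C,m_0$ and a sequence $b_n\to b$ with the following property. For large $n$, each burst time $t\le n$ ends a chain of burst times $t_1<\dots<t_m=t$ such that $m\le m_0$, $t_{j+1}-t_j\le p$, and

$$\sigma_{t_1}\le2b\log W_n+C,\qquad \sigma_{t_{j+1}}\le b_n\Delta_{t_j}.\tag{13}$$

Moreover, $\max_{t\le n}\Delta_t=O(\log W_n)$ and $\sigma_n=O(\log n)$.

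*Proof:* At a burst time, $S_t\le2\varphi_t^2$. With $P=\max_{t-p\le i<t}|\zeta_i|$, assumption [*A1*] gives

$$\sigma_t\le2b\log\max(W_n,P)+C.$$

If $P\le W_n$, the chain starts at $t$. Otherwise, let $i$ attain the maximum defining $P$. By (12),

$$2\log P\le\Delta_i+\log(1+\sigma_t)+C\le\Delta_i+\log\log P+C'.$$

Since $P>W_n\to\infty$, we get $\Delta_i\ge(2-o(1))\log P$, uniformly in $t\le n$. Hence $i$ is a burst time and $\sigma_t\le b_n\Delta_i$ with $b_n\to b$. Repeating the argument from $i$ produces, after finitely many steps, a chain satisfying (13).

Set $y_0=\sigma_{t_1-1}$ and $y_j=\sigma_{t_j}$. As $\Delta_{t_j}\le y_j-y_{j-1}$,

$$y_{j+1}\le b_n(y_j-y_{j-1}).\tag{14}$$

For large $n$, (11) applies with $b'=(b+4)/2$. It yields $m\le m_0$ and $\Delta_t\le y_m\le4^{m_0}y_1=O(\log W_n)$.

Finally, (12) now gives $\zeta_i^2\le C(1+\sigma_n)W_n^{C}$ for $i\le n$. By [*A1*], $\sigma_n\le C\log n+b\log(1+\sigma_n)$, so $\sigma_n=O(\log n)$. ∎

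From (12) and Lemma 2, we deduce that

$$\sum_{i=0}^n\zeta_i^2\le C(\log n)\exp\Big(\max_{i\le n}\Delta_i\Big)\le C\,W_n^{C}\log n.\tag{15}$$

Up to time $n$ there are at most $\sigma_n$ burst times and $O(\log n)$ probes. Using (12) for the other times, we also find

$$\sum_{i=0}^n\min(1,\pi_i^2)=O(\log n).\tag{16}$$

*Lemma 3:* We have $\liminf S_n/n>0$. If $r>0$ and [*A2*] holds, then also $S_n\ge n^{br-o(1)}$.

*Proof:* Choose a bounded set $E\subset\mathbb R^p$ of positive measure on which $|\varphi|$ is bounded away from zero. Let

$$\bar X_i=x_i^*+\varepsilon_i+\pi_{i-1}\mathbb I_{(|\pi_{i-1}|\le1)}.$$

As $f$ is positive and continuous, the conditional density of $(\bar X_{jp+p},\dots,\bar X_{jp+1})$ given $\mathcal F_{jp}$ has a deterministic positive lower bound on $E$. By the strong law for bounded martingale differences, a positive proportion of these blocks fall in $E$. By (16), $\bar X_i\neq X_i$ for only $O(\log n)$ indices $i\le n$. This proves the first claim.

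For $n=2^j$, the variable $\xi_n$ is independent of $X_n-v_n$, so $\mathbb P(|X_n|\le n^{r/2}j^{-2})\le2j^{-2}$. The second claim follows from the Borel–Cantelli lemma, [*A2*] and the monotonicity of $S_n$. ∎

*Lemma 4:* Let $s\ge1$. If $S_n\ge n^{s-o(1)}$ and $W_n^{2b}\le n^{\max(s,2b/a)+o(1)}$, then

$$\sum_{i=0}^n\zeta_i^2\le n^{\Lambda_a(s)+o(1)}.$$

*Proof:* By (15), it suffices to prove that $\limsup\Delta_n/\log n\le\Lambda_a(s)$. Suppose that $\Delta_n/\log n$ has a positive limit along a subsequence. These $n$ are eventually burst times, and we consider their chains.

Along a further subsequence, $m$ is constant and each $y_j/\log n$ has a finite limit $\bar y_j$. Since $t_1\ge n-pm_0$, we have $\bar y_0\ge s$. By (13) and (14), Lemma 1 applies to $(\bar y_j)$. As $\Delta_n\le y_m-y_{m-1}$, the claim follows. ∎

*Proof of the upper bounds in Theorems 1 to 3:* Apply Lemmas 3 and 4 with $s=\max(1,br)$, and note that $\sum_{i\le n}v_i^2=O(n^r)$. This gives (10). For $r=0$, it gives $\rho\le\Lambda_a(1)$ without [*A2*]. For a finite mixture we may take $a=2b$ in (10), which gives $\rho\le r$.

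If $r=0$ and $a\ge2b$, then $W_n^{2b}=o(n)$. Infinitely many burst times $n$ would give $S_{t_1}=o(n)$ by (13), with $t_1\ge n-pm_0$. This contradicts Lemma 3. Hence $(\Delta_n)$ is bounded, and (15) gives (3).

If $a\ge2b^2/(b+1)$ and $s=1$, then $s_2<s_1$, so $\Lambda_a(1)=(2b/a-1)^+=\rho^*$. Otherwise, $r=\rho^*=2b/(a(b+1))$ satisfies $br>1$. Sequence (7) then begins with $br,\ (b+1)r,\ br$, so $\Lambda_a(br)=r$. ∎

*Proof of Remark 2:* Fix $0<\delta<1/\gamma$. By Chernoff's bound and the Borel–Cantelli lemma, for large $n$ at least $n^{\gamma\delta/2}$ indices $i\le n$ satisfy $|\varepsilon_i|\ge n^{1/\gamma-\delta}$. By (16), one of them has $|\pi_{i-1}|\le1$. Thus [*A2*] and Lemma 3 give $S_n\ge n^{s-o(1)}$ with $s=\max(1,2b/\gamma)$. Lemma 4 applies for every $2<a<\gamma$. For $a$ close to $\gamma$, we have $\Lambda_a(s)=(2b/a-s)^+$, which tends to zero as $a\uparrow\gamma$. ∎

## APPENDIX C. LOWER BOUNDS

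We assume [*A1*] and [*A2*], and we draw $\theta$ from $\mathcal N(0,1)$, independently of $\omega$ and of the noise. By Fubini's theorem, an almost sure statement in this model holds a.s. for Lebesgue almost every fixed $\theta$. All our lower bounds come from the next lemma.

*Lemma 5:* Let $f$ be lacunary, let $r\ge0$, and take any control law. Then $\rho\ge\Lambda_a(\max(1,br))$ a.s. on the event

$$R_{\nu_k-1}\le\nu_k^{\,r+o(1)}\qquad(k\to\infty).\tag{17}$$

*Proof:* Let $\mathcal G_t$ be generated by $\omega$, by $X_1,\dots,X_t$ and by the entire sequence $(J_i)$. Put $Q_t=1+\sum_{i=0}^t\varphi_i^2$. Since

$$X_{i+1}-U_i-J_{i+1}=\theta\varphi_i+Z_{i+1},$$

Bayes' formula shows that, given $\mathcal G_t$, $\theta$ is Gaussian with variance $1/Q_{t-1}$. Hence $\pi_t$ is conditionally Gaussian with variance $\varphi_t^2/Q_{t-1}$. Whatever its conditional mean,

$$\mathbb P\big(\pi_t^2<k^{-4}\varphi_t^2/Q_{t-1}\ \big|\ \mathcal G_t\big)\le k^{-2}.$$

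The times $\nu_k$ are $\mathcal G_0$-measurable. By the Borel–Cantelli lemma, a.s., for each fixed $j\ge1$ and all large $k$,

$$\pi_t^2\ge k^{-4}\varphi_t^2/Q_{t-1}\qquad\text{at } t=\nu_k+j-1.\tag{18}$$

We now work on the event (17), with $n=\nu_k$ and $s=\max(1,br)$. We may assume that $s<2b/a$, which implies $r<2/a$. By [*A1*], (6) and $b>1$,

$$Q_{n-1}\le C\sum_{1\le i<n}(1+|\varepsilon_i|^{2b})+CR_{n-1}^b\le n^{s+o(1)}.$$

In addition, $|\pi_{n-1}|\le n^{r/2+o(1)}$ is negligible compared with $|\varepsilon_n|$. Hence (6) and [*A2*] give $\varphi_n^2\ge n^{2b/a-o(1)}$.

Suppose that $s_0<\dots<s_m$. We claim that, for $1\le j\le m$ and $t=n+j-1$,

$$\varphi_t^2\ge n^{s_j-o(1)},\qquad \log Q_{t-1}\le\Big(\frac{s_{j-1}}{s_j}+o(1)\Big)\log\varphi_t^2.\tag{19}$$

We have just proved this for $j=1$. If it holds for some $j$, then (18) and $k=n^{o(1)}$ give

$$\log\pi_t^2\ge\Big(1-\frac{s_{j-1}}{s_j}-o(1)\Big)\log\varphi_t^2\ge(s_j-s_{j-1}-o(1))\log n.\tag{20}$$

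If $j<m$, then $s_j-s_{j-1}=s_{j+1}/b>s_1/b=2/a$. Since $\varepsilon_{t+1}=o(n^{1/a})$, it follows that $|X_{t+1}|\ge|\pi_t|/2$ for large $k$. Assumption [*A2*] and the first inequality in (20) yield

$$\log\varphi_{t+1}^2\ge\Big(\frac{s_{j+1}}{s_j}-o(1)\Big)\log\varphi_t^2.$$

Moreover, $Q_t\le2\varphi_t^2$ for large $k$ by (19). This proves (19) for $j+1$.

Thus (20) holds for all $j\le m$, and $\rho\ge\Lambda_a(s)$. ∎

*Proof of the lower bound in Theorem 1:* For the LS control and $f=f_a$, (6) gives $W_{\nu_k-1}=\nu_k^{o(1)}$. By (15), the event (17) holds a.s. with $r=0$. Lemma 5 concludes. ∎

*Proof of the lower bound in Theorem 2:* We choose the $N_k$ inductively. Let $g_k$ be the density of $J+Z$ conditionally on $|J|<L_k$. By (4), it is a finite mixture that depends only on $N_1,\dots,N_{k-1}$. By hypothesis, there is an integer $m_k$ such that, when the noise has density $g_k$,

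$$\mathbb P_{g_k}(R_{n-1}>n^{r+1/k})\le k^{-2}\qquad\text{for all } n\ge m_k.$$

Choose $N_k\ge k^2m_k$ satisfying the growth condition of Section II. Let $f$ be the resulting lacunary density.

Under $f$ and given $\nu_k=n$, the variables $\varepsilon_1,\dots,\varepsilon_{n-1}$ are i.i.d. with density $g_k$ and independent of $(\theta,\omega)$. The regret $R_{n-1}$ is a function of these variables and of $(\theta,\omega)$. Hence, by (5),

$$\mathbb P_f\big(R_{\nu_k-1}>\nu_k^{\,r+1/k}\big)\le\mathbb P_f(\nu_k<m_k)+k^{-2}\le3k^{-2}.$$

Thus (17) holds a.s., and Lemma 5 gives (9). ∎

*Proof of the lower bound in Theorem 3:* Fix $0\le r<\rho^*$. The event $\{\rho\le r\}$ implies (17). On this event, Lemma 5 gives a.s.

$$\rho\ge\Lambda_a(\max(1,br))\ge\frac{2b}{a}-\max(1,br)>r.$$

Hence $\mathbb P(\rho\le r)=0$. We conclude by letting $r$ increase to $\rho^*$ along a sequence. ∎

## APPENDIX D. PROOF OF THEOREM 4

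Put $K_i(x)=h_i^{-1}K((X_i-x_i^*-x)/h_i)$ and $\delta_i=h_i+\min(1,|\pi_{i-1}|)$. Given $\mathcal F_{i-1}$, the tracking error has density $f(\cdot-\pi_{i-1})$. The density $f$ is Lipschitz, hence bounded, so

$$\mathbb E[K_i(x)\mid\mathcal F_{i-1}]=f(x)+O(\delta_i),\qquad h_i\operatorname{Var}(K_i(x)\mid\mathcal F_{i-1})=\tau^2f(x)+O(\delta_i),$$

with deterministic constants. By (16) and the Cauchy–Schwarz inequality,

$$\frac1n\sum_{i=1}^n\delta_i=O\Big(h_n+\sqrt{\frac{\log n}{n}}\Big)\quad\text{a.s.}\tag{21}$$

Therefore $\widehat f_n(x)-f(x)$ equals $M_n(x)/n$ up to a term of order (21), where $M_n(x)$ is the martingale with increments $K_i(x)-\mathbb E[K_i(x)\mid\mathcal F_{i-1}]$. Since $\sum i^{-2}h_i^{-1}<\infty$, we have $M_n(x)/n\to0$ a.s.

If $1/3<\alpha<1$, the term (21) is $o((nh_n)^{-1/2})$. The increments of the array $\sqrt{h_n/n}\,M_i(x)$, $i\le n$, are bounded by $C/\sqrt{nh_n}\to0$. The sum of their conditional variances is

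$$\frac1n\sum_{i=1}^n\frac{h_n}{h_i}\big(\tau^2f(x)+O(\delta_i)\big)\longrightarrow\frac{\tau^2f(x)}{1+\alpha}\quad\text{a.s.}$$

For $x\ne x'$, we have $K_i(x)K_i(x')=0$ for large $i$, so the sum of the conditional covariances is $O(h_n)$. The martingale central limit theorem [6, Corollary 3.1] and the Cramér–Wold device give the joint convergence. The limit of $nh_nT_n$ follows from Slutsky's lemma. ∎
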